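\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\relay}{\textsc{RelayPlacement}}

\title{Serving unit-sized content from co-operating end-nodes at optimum cost with $2s+7$ storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider content delivery by a central server and a set of co-operating caches at end-nodes. Objects have unit size and demands are known in advance. Cache $i$ has room for $s_i$ objects and serves its own users for free. Its back-haul traffic is charged beyond an upload limit $u_i$ and a download limit $d_i$. For the cost of serving the requests, which excludes the cost of filling the caches, Jaiswal, Majumder, Naidu and Shrivastava gave an $8$-approximation that uses $5s_i+2$ storage and $8u_i+4\max_j(u_j/s_j)$ upload.

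We give a deterministic polynomial time algorithm whose serving cost is at most the optimum. It leaves the upload and download limits unchanged and stores at most $\min\{2s_i+7,\,5s_i+2\}$ objects at cache $i$. The factor two is the best possible: unless P$=$NP, for no constants $\epsilon>0$ and $c$ can a polynomial time algorithm with $(2-\epsilon)s_i+c$ storage achieve a finite approximation ratio. For the variant that minimizes the server load plus the cost of filling the caches, under hard upload limits, we give a polynomial time $4$-approximation with $4s_i$ storage and $5u_i$ upload.
\end{abstract}

\section{Introduction}\label{sec:intro}

Videos and software updates are expensive to deliver from a central server. A provider that manages set-top boxes or Wi-Fi hot-spots can move part of this work to the edge of the network. Each device keeps some of the content, hands it to its own users at no network cost, and uploads it to other devices on request. These devices usually have consumer broadband plans, on which traffic is free up to a cap and is charged by volume above it. The provider therefore has to choose the contents of the caches and the routing of requests together.

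Jaiswal, Majumder, Naidu and Shrivastava~\cite{jmns} formulated this as a data placement problem with \emph{tiered} costs and showed that it is NP-hard. Their main theorem concerns the cost of serving requests for unit-sized objects. It loses a constant factor in three places: the cost, the storage and the upload limits.

Two of these losses are hard to accept under tiered pricing. Raising an upload limit incurs the very charges that the system is meant to avoid. Similarly, a constant factor in the server load can turn a bill of zero into a large one. Extra storage is comparatively cheap. In this work we show that extra storage alone is enough to match the optimum serving cost, and we determine the factor by which it must grow, up to an additive constant.

\subsection{Contributions}

All our results are for unit-sized objects and known demands. Let $s_i$ and $u_i$ be the storage and the upload limit of cache $i$, and let $\tau_{max}=\max_i u_i/s_i$.

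\begin{itemize}
\item We compute, in polynomial time, a solution whose serving cost is at most the optimum, with no blow-up in the upload or download limits and with $\min\{2s_i+7,5s_i+2\}$ storage (Theorem~\ref{thm:main}). The bounds in~\cite{jmns} are $8$ times the optimum, $8u_i+4\tau_{max}$ upload and $5s_i+2$ storage. We also do not need the assumption of~\cite{jmns} that the server has the lowest upload price.

\item We prove that the storage factor cannot be reduced. For all constants $\epsilon>0$ and $c$, it is NP-hard to achieve any finite ratio with $(2-\epsilon)s_i+c$ storage, even if the upload limits are multiplied by an arbitrary factor (Theorem~\ref{thm:hard}).

\item When the objective is the server load plus the initial placement cost, and upload limits are hard, we obtain in polynomial time a cost of at most $4$ times the optimum, with $4s_i$ storage and $5u_i$ upload (Theorem~\ref{thm:place}). The corresponding factor in~\cite{jmns} is $16$, relative to a fractional solution found by branch and bound.
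\end{itemize}

\section{RoadMap}

Section~\ref{sec:model} defines the problem and states the lower bound, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:algos} contains the main algorithm and its analysis. Section~\ref{sec:place} adds the initial placement cost, and Section~\ref{sec:concl} lists open questions. The proofs of Theorems~\ref{thm:hard} and~\ref{thm:place} are in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of~\cite{jmns}. A \emph{content server} holds every object, and each \emph{cache} holds a few. A coordinator knows the demands for the coming epoch, and decides where objects are kept and where requests are sent. Any node can upload to any cache.

\subsection{Problem Formulation}

Node $0$ is the server, nodes $1,\dots,n$ are the caches, and $O$ is a set of $m$ unit-sized objects. The parameters are listed in Table~\ref{tab:sym}. Demands and limits are non-negative integers, and prices are non-negative rationals. For a cache we also allow $\alpha_i=\infty$, which makes $u_i$ a \emph{hard} limit. The integer program studied in~\cite{jmns} is the case in which all caches have hard upload limits.

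\begin{table}[ht]
\caption{Notation}\label{tab:sym}
\centering
\begin{tabular}{|c|l|}
\hline
$s_i$ & number of objects that fit in cache $i$\\ \hline
$u_i,\ d_i$ & free upload and free download at node $i$\\ \hline
$\alpha_i,\ \beta_i$ & unit prices of further upload and download\\ \hline
$r_{jk}$ & number of requests for object $k$ at cache $j$\\ \hline
$T_j$ & total demand at cache $j$, $\sum_k r_{jk}$\\ \hline
$P_j(v)$ & download charge, $\beta_j\max\{0,v-d_j\}$\\ \hline
\end{tabular}
\end{table}

A \emph{placement} gives a set $S_i\subseteq O$ to each cache, and we put $S_0=O$. A request for $k$ at cache $j$ is served locally if $k\in S_j$. Otherwise it must be routed to one node that stores $k$. Thus cache $j$ downloads $V_j=\sum_{k\notin S_j}r_{jk}$ units. If $U_i$ requests are routed to node $i$, the \emph{serving cost} is
\begin{equation}\label{eq:cost}
\sum_{i=0}^n\alpha_i\max\{0,U_i-u_i\}+\sum_{j=1}^nP_j(V_j).
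\end{equation}

\medskip
\noindent{\bf Data Placement Problem:} Choose a placement with $|S_i|\le s_i$ for every cache, and a routing of the requests, so as to minimize~\eqref{eq:cost}.
\medskip

We write $\OPT$ for this minimum. It always refers to the original storage limits.

\subsection{Solution Approach}

Since the problem is NP-hard, we let the algorithm use more storage than the optimum. The next theorem shows how much it has to be given. Its proof is in Appendix~\ref{app:hard}.

\begin{thm}\label{thm:hard}
Fix $\epsilon\in(0,1)$ and $c\ge0$. It is NP-hard to distinguish instances with $\OPT=0$ from instances in which every solution satisfying $|S_i|\le(2-\epsilon)s_i+c$ for all caches has positive serving cost. This holds even if downloads are free, and even if in the second case the upload limits are multiplied by an arbitrary factor.
\end{thm}

An algorithm with a finite approximation ratio must return a solution of cost zero when $\OPT=0$. Hence, among storage bounds of the form $\gamma s_i+O(1)$, the best that we can aim for is $\gamma=2$.

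\section{Related work}\label{sec:related}

The closest work is~\cite{jmns}, and we know of no later improvement of its guarantees. We take from it the model, the basic linear relaxation, and the first step of the rounding, which keeps every copy of fractional value at least $1/2$. Its algorithm then moves the smaller copies and scales up the remote traffic to make up for the local service that is lost. The resulting factor of $8$ is proved for the number of requests that reach the server. Our guarantee applies to~\eqref{eq:cost} itself, for every value of $u_0$.

Data placement with metric access costs and storage limits was studied by Baev, Rajaraman and Swamy~\cite{brs}, and Etesami~\cite{ete} recently obtained a $(1+2e)$-approximation. That problem has no upload limits. Guha and Munagala~\cite{gm} bound the number of users of each cache as well, and give a constant approximation with a constant blow-up in capacities. Poularakis et al.~\cite{pou} apply randomized rounding to service placement at base stations, again exceeding both storage and bandwidth. In the last two models every request uses up capacity. Free local service appears in the work of Tan and Massouli\'e~\cite{tm}, who analyze large stochastic peer-to-peer systems.

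If no cache with storage has requests of its own, minimizing the server load under hard upload limits is the class-constrained multiple knapsack problem of Shachnai and Tamir~\cite{st}, also known as data placement on parallel disks~\cite{gkk}. There, one extra object per cache suffices to match the optimum~\cite{st}. Our relay step owes to these algorithms the idea of scanning objects by size and using an extra slot to split a demand. Theorem~\ref{thm:hard} shows that local requests rule out such an additive guarantee, unless P$=$NP.

We also use some standard rounding tools. Matching the variables of an extreme point to constraints goes back to Lenstra, Shmoys and Tardos~\cite{lst}, and grouping sorted fractional values to Shmoys and Tardos~\cite{shta}. For iterative rounding see~\cite{lrs}. Our lower bound is a reduction from a hypergraph coloring problem shown to be hard by Guruswami and Lee~\cite{gl}.

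\section{Solution for the Serving Cost}\label{sec:algos}

\subsection{Overall Approach}

We solve a linear relaxation and move to an extreme point without increasing the upload of any node. After a constant number of copies are rounded up at each cache, every object has at most one fractional copy left. We call this copy a \emph{leaf}. A cache may have many leaves, so most of them must be dropped, and each dropped leaf creates a shortfall for its object.

The other nodes serving that object may have no upload to spare. We therefore pass the shortfall along a chain. The nodes that serve the second object in the chain also store the first, and divert part of their upload to it. The nodes that serve the third object do the same for the second, and so on. The owner of the leaves absorbs the accumulated shortfall by storing the last object. This changes what the nodes upload, but not how much. It is possible because small copies are never allowed to grow beyond $1/2$, which leaves enough remote traffic on every object to carry the chain.

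It is convenient to record only how much of each object a node is prepared to upload. A \emph{supply plan} is a placement together with real \emph{offers} $f_{ik}\ge0$, such that $f_{ik}=0$ for $k\notin S_i$ and
\[
\sum_{i=0}^n f_{ik}\ \ge\sum_{j:\,k\notin S_j}r_{jk}\qquad\text{for all }k\in O.
\]

\begin{lemma}\label{lem:flow}
Given a supply plan, we can find in polynomial time an integral routing for its placement whose cost is at most the value of~\eqref{eq:cost} at $U_i=\sum_kf_{ik}$.
\end{lemma}

\begin{proof}
The download charges depend only on the placement. Join a source to each node $i$ by an arc of capacity $u_i$ and cost $0$ and, if $\alpha_i<\infty$, by an uncapacitated arc of cost $\alpha_i$. Join node $i$ to each $k\in S_i$ by a free uncapacitated arc. Let object $k$ be a sink with demand $\sum_{j:k\notin S_j}r_{jk}$. After surplus offers are discarded, the plan is a feasible flow of at most the stated upload cost. Capacities and demands are integers, so we can compute an integral minimum cost flow. The units that reach $k$ can be given to the missed requests for $k$ in any order, as any node can upload to any cache.
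\end{proof}

\subsection{LP Formulation}

Let $y_{ik}$ indicate that cache $i$ stores $k$. For a node $i$ and a cache $j\ne i$, let $x_{ijk}$ be the number of requests for $k$ at $j$ that are routed to $i$. If $s_j\neq1$, we express the download charge of cache $j$ as
\[
\Phi_j(y)=P_j\Big(T_j-\sum_kr_{jk}y_{jk}\Big).
\]
If $s_j=1$, we use the linear expression
\[
\Phi_j(y)=\sum_ky_{jk}P_j(T_j-r_{jk})+\Big(1-\sum_ky_{jk}\Big)P_j(T_j),
\]
which will save two slots at such caches. Both are exact on feasible integral placements. With $U_i=\sum_{j\ne i}\sum_kx_{ijk}$, the relaxation $L_1$ is
\[
\min\ \sum_{i=0}^n\alpha_i\max\{0,U_i-u_i\}+\sum_{j=1}^n\Phi_j(y)
\]
subject to $x\ge0$, $0\le y\le1$, and
\begin{align}
\textstyle\sum_{i\ne j}x_{ijk}&=r_{jk}(1-y_{jk})&&\forall j\ge1,\ k,\label{eq:dem}\\
x_{ijk}&\le r_{jk}\,y_{ik}&&\forall i\ge1,\ j\ne i,\ k,\label{eq:link}\\
\textstyle\sum_ky_{ik}&\le s_i&&\forall i\ge1.\label{eq:sto}
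\end{align}
A term with $\alpha_i=\infty$ stands for the constraint $U_i\le u_i$. The objective is a sum of maxima of linear functions, so $L_1$ is a linear program of polynomial size. Its value is at most $\OPT$. Let $(\hat x,\hat y)$ be an optimal solution, with uploads $\hat U_i$.

\subsection{Half-Constrained Placement}

For a node-object pair $e=(i,k)$ we write $y_e$, $r_e$ and $f_e$ for $y_{ik}$, $r_{ik}$ and $f_{ik}$.

\medskip
\noindent{\bf (Step 1)} Call $(i,k)$ \emph{open} if $i=0$ or $\hat y_{ik}\ge1/2$, and \emph{live} if $0<\hat y_{ik}<1/2$. Define
\begin{gather*}
J_k=\{j\ge1:\hat y_{jk}<1/2\},\qquad R_k=\sum_{j\in J_k}r_{jk},\\
\hat f_{ik}=\sum_{j\in J_k\setminus\{i\}}\hat x_{ijk}.
\end{gather*}
The \emph{rate} of a live pair $e=(i,k)$ is $w_e=\hat f_e/\hat y_e$. Summing~\eqref{eq:link} over $j\in J_k\setminus\{i\}$ gives
\begin{equation}\label{eq:rate}
r_e+w_e\le R_k.
\end{equation}
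The sets $J_k$, the totals $R_k$ and the rates stay fixed from now on.

\medskip
\noindent{\bf (Step 2)} Consider the following program $L_2$. It has a variable $f_e\ge0$ for each open pair and a variable $y_e\in[0,1/2]$ for each live pair. Every other $y_e$ is a constant, initially $\hat y_e$. For a live pair, $f_e$ is shorthand for $w_ey_e$, and for a pair that is neither open nor live, $f_e=0$. The objective is to minimize the linear function $\sum_{j:s_j=1}\Phi_j(y)$, subject to
\begin{align}
\textstyle\sum_{i\ge0}f_{ik}+\sum_{j\in J_k}r_{jk}y_{jk}&=R_k&&\forall k,\label{eq:obj}\\
\textstyle\sum_k(f_{ik}-\hat f_{ik})&=0&&\forall i\ge0,\label{eq:up}\\
\textstyle\sum_k(y_{ik}-\hat y_{ik})&=0&&\forall i\ge1,\label{eq:cnt}\\
\textstyle\sum_kr_{ik}(y_{ik}-\hat y_{ik})&=0&&\forall i\ge1:s_i\ne1.\label{eq:down}
\end{align}
By~\eqref{eq:dem}, the point $(\hat f,\hat y)$ is feasible, and by~\eqref{eq:up} the feasible region is bounded.

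Compute an optimal extreme point. If a live pair has $y_e=0$, fix $y_e$ at $0$, and the pair ceases to be live. If a live pair has $y_e=1/2$, fix $y_e$ at $1/2$ and make the pair open, so that $f_e$ becomes a variable with current value $w_e/2$. The current point is feasible for the new program and has the same objective value. Repeat until the extreme point has $0<y_e<1/2$ for every live pair.

There are at most $nm+1$ rounds. The coefficients come from Step~1 and the newly fixed values are $0$ or $1/2$, so every program has polynomial size. From here on, $y$ denotes the final vector. By~\eqref{eq:down} and the choice of objective,
\begin{equation}\label{eq:phi}
\sum_j\Phi_j(y)\le\sum_j\Phi_j(\hat y).
\end{equation}

\medskip
\noindent{\bf (Step 3)} Call a variable \emph{active} if it is the $y_e$ of a live pair, or the $f_e$ of an open pair with $f_e>0$. No active variable is at one of its bounds. As we are at an extreme point, the columns of the active variables in \eqref{eq:obj}--\eqref{eq:down} are linearly independent. They therefore contain a non-singular square submatrix that uses all of them. A non-zero term of its determinant matches the active variables to \emph{distinct} equations, each variable to an equation in which it occurs. Find such an assignment by bipartite matching.

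A live pair $(i,k)$ is a \emph{leaf} if its variable is matched to equation~\eqref{eq:obj} of object $k$. The other live pairs are \emph{promoted}. For every open or promoted pair $(i,k)$, store $k$ at $i$ and let $i$ offer the current value of $f_{ik}$. Nothing is stored or offered at the leaves yet.

\medskip
We need three terms, all of which refer to the state at the end of Step~3. The \emph{suppliers} of $k$ are the nodes that make a positive offer of $k$. The total of their offers is $F_k$. The total demand for $k$ at caches that do not store it is $D_k$. Also let $h_i=2$ if $s_i=1$, and $h_i=3$ otherwise.

\begin{lemma}\label{lem:sparse}
Every object has at most one leaf. Cache $i$ has at most $h_i$ promoted pairs, and is a supplier of at most $h_i$ objects that have a leaf.
\end{lemma}

\begin{proof}
The first claim holds because an object has only one equation. The variable of a pair $(i,k)$ occurs only in the equation of object $k$ and in the $h_i$ equations \eqref{eq:up}--\eqref{eq:down} of cache $i$. A promoted pair is matched to one of the latter, which gives the second claim. Now suppose that $i$ supplies an object $k$ that has a leaf. The variable of $(i,k)$ is active, and the equation of $k$ is taken by the leaf. So this variable is also matched to one of the $h_i$ equations of cache $i$.
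\end{proof}

The next lemma is where the bound $1/2$ is used.

\begin{lemma}\label{lem:short}
If object $k$ has no leaf, then $F_k\ge D_k$. If it has a leaf $e$, put $a_e=\min\{r_e+w_e,\,D_k\}$. Then $r_e\le a_e\le r_e+w_e$, and
\begin{equation}\label{eq:short}
F_k\ \ge\ D_k-y_ea_e\ \ge\ (1-y_e)\,a_e.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the total demand for $k$ at those caches of $J_k$ that store $k$. All caches outside $J_k$ store $k$, so $R_k=D_k+\Lambda$. Every $j\in J_k$ has $y_{jk}\le1/2$, and $y_{jk}=0$ unless $j$ stores $k$ or $(j,k)$ is a leaf. If there is no leaf, \eqref{eq:obj} gives $F_k\ge R_k-\Lambda/2\ge D_k$. If there is a leaf $e$, it gives
\[
D_k-F_k\ \le\ y_e(r_e+w_e)-\Lambda/2.
\]
The right side is at most $y_e(r_e+w_e)$. By~\eqref{eq:rate} and $y_e\le1/2$, it is also at most $y_eR_k-y_e\Lambda=y_eD_k$. This proves the first inequality in~\eqref{eq:short}, and the second follows from $D_k\ge a_e$. Finally, the cache of $e$ does not store $k$, so $D_k\ge r_e$ and hence $a_e\ge r_e$.
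\end{proof}

\subsection{Rounding the Leaves}

To \emph{relay} an amount $A$ from object $k$ to object $k'$, where $0<A\le F_k$, each supplier $i$ of $k$ stores $k'$ and moves $Af_{ik}/F_k$ of its offer from $k$ to $k'$. Here $f_{ik}$ is the offer made in Step~3. Relaying the amount $0$ does nothing. A relay does not change the total offer of any node. For a set $G$ of leaves, we write $y(G)=\sum_{e\in G}y_e$.

\medskip
\noindent{\bf (Step 4)} At each cache $i$, scan the leaves in non-increasing order of $y_e$ and collect them into groups, closing a group $G$ as soon as $y(G)\ge1$. Any remaining leaves form a last group. If the leaves of $i$ have total value $\mu_i$, there are at most $\lceil\mu_i\rceil$ groups. The leaf that closes a group is a smallest one in it, so every group satisfies
\begin{equation}\label{eq:group}
y(G\setminus\{e\})<1\qquad\text{for all }e\in G.
\end{equation}

\medskip
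\noindent{\bf (Step 5)} Treat each group $G$ of each cache $i$ as follows. Let $e_0$ be a leaf of $G$ with the largest local demand $r_e$. Let $e_1,\dots,e_p$ be the other leaves, in non-decreasing order of $a_e$. Write $k_t$ for the object of $e_t$, and $y_t,r_t,a_t$ for its parameters. Put
\[
A_t=\sum_{\ell=1}^ty_\ell a_\ell,\quad
B=\sum_{\ell=1}^{p-1}y_\ell r_\ell,\quad
W=\sum_{\ell=1}^py_\ell(a_\ell-r_\ell).
\]
Cache $i$ stores $k_0$ and offers $y_0(a_0-r_0)$ of it. If $p\ge1$, we also do the following.
\begin{enumerate}
\item[(a)] Cache $i$ stores $k_p$ and offers $W$ of it.
\item[(b)] For $t=2,\dots,p$, relay $A_{t-1}$ from $k_t$ to $k_{t-1}$.
\item[(c)] Relay $B$ from $k_0$ to $k_p$.
\end{enumerate}
Part (b) is the chain described earlier. Part (c) makes up for the local service lost at the dropped leaves, using the upload that is released when $i$ stores $k_0$.

\begin{algorithm}[t]
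\caption{\relay}\label{alg:main}
\begin{algorithmic}[1]
\STATE solve $L_1$, and compute the open pairs and the rates;
\REPEAT
\STATE find an optimal extreme point of $L_2$;
\STATE drop live pairs at $0$, and open live pairs at $1/2$;
\UNTIL{no pair was dropped or opened}
\STATE match the active variables to equations;
\STATE store the open and the promoted pairs;
\STATE group the leaves, and apply Step~5 to each group;
\STATE route the requests by Lemma~\ref{lem:flow};
\end{algorithmic}
\end{algorithm}

\medskip
Algorithm~\ref{alg:main} lists the whole procedure. We analyze its upload, download and storage in turn.

\begin{lemma}\label{lem:upload}
The relays of Step~5 are well defined, and the result is a supply plan in which node $i$ offers at most $\hat U_i$ in total.
\end{lemma}

\begin{proof}
Storing more copies never increases the missed demand for an object. The offers of an object without a leaf are not changed, and they suffice by Lemma~\ref{lem:short}. Any other object belongs to exactly one group, and is the origin of at most one relay. So we may consider a single group $G$, at cache $i$. If $p=0$, then by~\eqref{eq:short} the offers of $k_0$ total at least $D_{k_0}-y_0r_0$, while its missed demand is now at most $D_{k_0}-r_0$. Assume then that $p\ge1$.

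We first check the amounts that are relayed. By~\eqref{eq:group} with $e=e_0$, we have $y_1+\dots+y_p<1$. Hence for $2\le t\le p$,
\[
A_{t-1}\le a_t\sum_{\ell=1}^{t-1}y_\ell\le(1-y_t)a_t\le F_{k_t}.
\]
By~\eqref{eq:group} with $e=e_p$, and the choice of $e_0$,
\begin{equation}\label{eq:B}
B\le(1-y_0)r_0\le(1-y_0)a_0\le F_{k_0}.
\end{equation}

Next we check the offers, using $F_{k_t}\ge D_{k_t}-y_ta_t$ and $A_0=0$. For $1\le t<p$, the offers of $k_t$ total at least
\[
D_{k_t}-y_ta_t-A_{t-1}+A_t=D_{k_t}.
\]
Since $A_p=W+B+y_pr_p$, the offers of $k_p$ total at least
\[
D_{k_p}-y_pa_p-A_{p-1}+W+B=D_{k_p}-y_pr_p.
\]
This is enough, because $i$ now stores $k_p$ and the missed demand is at most $D_{k_p}-r_p$. By~\eqref{eq:B}, the offers of $k_0$ total at least
\[
D_{k_0}-y_0a_0+y_0(a_0-r_0)-B\ \ge\ D_{k_0}-r_0,
\]
which is enough because $i$ now stores $k_0$.

Finally, the new offers of cache $i$ for this group add up to $\sum_{e\in G}y_e(a_e-r_e)\le\sum_{e\in G}y_ew_e$. The right side is the contribution of these leaves to~\eqref{eq:up}, which was left unused in Step~3. Relays preserve the total of each node. So every node $i$ offers at most $\sum_k\hat f_{ik}\le\hat U_i$.
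\end{proof}

\begin{lemma}\label{lem:download}
In the final placement, $P_j(V_j)\le\Phi_j(y)$ for every cache $j$.
\end{lemma}

\begin{proof}
Every pair $(j,k)$ with $y_{jk}>0$ is open, promoted or a leaf, and pairs of the first two kinds are stored. In a group with $p\ge1$, cache $j$ stores $k_0$ and $k_p$, and by~\eqref{eq:B},
\[
\sum_{e\in G}y_er_e=y_0r_0+B+y_pr_p\le r_0+r_p.
\]
In a group with $p=0$, the only leaf is stored. Therefore $\sum_{k\in S_j}r_{jk}\ge\sum_kr_{jk}y_{jk}$. As $P_j$ is non-decreasing, this proves the claim when $s_j\ne1$.

If $s_j=1$, then $\sum_ky_{jk}\le1$ by~\eqref{eq:sto} and~\eqref{eq:cnt}. So $\Phi_j(y)$ is a convex combination of $P_j(T_j)$ and the values $P_j(T_j-r_{jk})$ with $y_{jk}>0$. For each such $k$, the cache stores either $k$ or the object $k_0$ of its group, whose local demand is at least $r_{jk}$. Hence $P_j(V_j)$ is at most each value in the combination.
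\end{proof}

\begin{lemma}\label{lem:storage}
In the final placement, $|S_i|\le2s_i+1+2h_i$ for every cache $i$, and $S_i=\emptyset$ if $s_i=0$.
\end{lemma}

\begin{proof}
Suppose that cache $i$ has $q_i$ open pairs. Each has $y_e\ge1/2$, so $q_i+2\mu_i\le2s_i$ by~\eqref{eq:sto} and~\eqref{eq:cnt}. The cache stores at most two objects for each of its own groups. Together with the open pairs, these number at most $q_i+2\lceil\mu_i\rceil<2s_i+2$, and so at most $2s_i+1$. By Lemma~\ref{lem:sparse}, the promoted pairs add at most $h_i$ objects. Relays add at most one object for each object with a leaf that $i$ supplies, which is at most $h_i$ more. A cache with $s_i=0$ has no open or live pair, so it supplies nothing and stores nothing.
\end{proof}

We can now prove our main result.

\begin{thm}\label{thm:main}
For unit-sized objects, the \relay\ algorithm runs in deterministic polynomial time and finds a placement and an integral routing with serving cost at most $\OPT$. It stores at most
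\[
\min\{2s_i+7,\ 5s_i+2\}
\]
objects at cache $i$. The cost is measured with the original upload and download limits, and every hard upload limit is respected.
\end{thm}

\begin{proof}
The algorithm solves polynomially many linear programs, one matching problem and one flow problem. By Lemmas~\ref{lem:flow}, \ref{lem:upload} and~\ref{lem:download} and inequality~\eqref{eq:phi}, its cost is at most
\[
\sum_i\alpha_i\max\{0,\hat U_i-u_i\}+\sum_j\Phi_j(\hat y)\ \le\ \OPT.
\]
This is finite, so no hard limit is exceeded. By Lemma~\ref{lem:storage}, the storage used is $0$ if $s_i=0$, at most $7$ if $s_i=1$, and at most $2s_i+7\le5s_i+2$ if $s_i\ge2$.
\end{proof}

\section{Solution with Initial Placement Costs}\label{sec:place}

\subsection{Charging for New Copies}

Jaiswal et al.\ also consider the cost of bringing objects into the caches~\cite[Section VI]{jmns}. In that version the upload limits of the caches are hard, and the objective is the server load plus the number of copies placed. We allow any price $c_{ik}\ge0$ for placing $k$ at $i$, and minimize
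\begin{equation}\label{eq:place}
U_0+\sum_{i\ge1}\sum_{k\in S_i}c_{ik}.
\end{equation}
Theorem~\ref{thm:main} does not apply here, since the relaxation does not pay for the extra copies made in Steps~3 and~5. A simpler rounding, in the manner of~\cite{shta}, still improves all three bounds of~\cite{jmns} and avoids their concave program. It does need a blow-up in upload. The proof is in Appendix~\ref{app:place}.

\begin{thm}\label{thm:place}
For unit-sized objects and hard upload limits at the caches, we can find in polynomial time a solution whose cost~\eqref{eq:place} is at most $4$ times the optimum, and which uses at most $4s_i$ storage and $5u_i$ upload at cache $i$.
\end{thm}

Download charges are not part of~\eqref{eq:place}. In~\cite{jmns} they are handled by also storing the $s_i$ most requested objects at each cache, without charging for these copies. Under the same convention our storage is $5s_i$, and no cache downloads more than it does in any feasible solution.

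\subsection{Replacing Cache Contents}

Suppose that cache $i$ holds a set $Y_i$ from the previous epoch. Setting $c_{ik}=0$ for $k\in Y_i$, and $c_{ik}=1$ otherwise, gives the replacement problem of~\cite{jmns}. Theorem~\ref{thm:place} therefore applies to each epoch, relative to the optimum for that epoch from the same starting contents.

\section{Conclusions}\label{sec:concl}

For unit-sized objects, co-operating caches can match the optimum serving cost under their existing broadband plans if their storage is doubled and seven slots are added. Unless P$=$NP, no smaller factor is possible in polynomial time with a constant additive term. Three questions remain open: 1) what the smallest additive constant is at factor two, 2) whether an additive term that grows slowly with $n$ permits a factor below two at optimum cost, and 3) whether similar guarantees hold for objects of different sizes.

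\appendix

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the two-color case of the main theorem of Guruswami and Lee~\cite{gl}. For every integer $Q\ge2$ and every $\delta>0$, given a $2Q$-uniform hypergraph on $N$ vertices, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item \emph{Yes:} the vertices can be colored with two colors so that every hyperedge has at least $Q-1$ vertices of each color.
\item \emph{No:} every set of at least $\delta N$ vertices contains a hyperedge.
\end{itemize}

\begin{proof}
Take $\delta=\epsilon/4$ and an integer $Q>(2+c)/\epsilon$. We may assume that $N\ge4c/\epsilon$, as smaller instances can be solved by enumeration.

The objects are the vertices. For each hyperedge, create an \emph{edge cache} with storage $Q+1$, upload limit $0$, and one request for each of its $2Q$ vertices. Create one more cache, the \emph{hub}, with no requests, storage $\lfloor N/2\rfloor$, and an upload limit equal to the total demand. The upload limits of the caches are hard. Set $u_0=0$, $\alpha_0=1$, and $\beta_j=d_j=0$ for all $j$. The serving cost is then the number of requests that reach the server.

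In the Yes case, store the smaller color class at the hub. Each edge cache stores its vertices of the other color, of which there are at most $Q+1$. The hub serves all remaining requests, so $\OPT=0$.

In the No case, suppose that some solution with the enlarged storage has cost zero. The objects missing from the hub number at least
\[
N-(2-\epsilon)N/2-c=\epsilon N/2-c\ \ge\ \delta N,
\]
so they contain a hyperedge. Consider the cache of this hyperedge. The hub has none of its objects, and the server uploads nothing. The other edge caches cannot upload either, whatever factor their limits are multiplied by. So this cache stores all of its $2Q$ objects. But $2Q>(2-\epsilon)(Q+1)+c$ by the choice of $Q$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:place}}\label{app:place}

\begin{proof}
Minimize $U_0+\sum_{i,k}c_{ik}y_{ik}$ subject to the constraints of $L_1$, the limits $U_i\le u_i$ for $i\ge1$, and
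\[
\sum_{j\ne i}x_{ijk}\le u_iy_{ik}\qquad\forall i\ge1,\ k.
\]
Every feasible integral solution satisfies these constraints. Let $(\hat x,\hat y)$ be an optimal fractional solution, with uploads $\hat U_i$.

\medskip
\noindent{\bf (Step 1)} Define the open and live pairs, $J_k$, $R_k$, $\hat f$ and $w$ as in Section~\ref{sec:algos}, but with threshold $1/4$ in place of $1/2$. A live pair $e=(i,k)$ now has $w_e\le\min\{R_k,u_i\}$. By~\eqref{eq:dem}, $\sum_i\hat f_{ik}\ge3R_k/4$. For each live pair put $\hat z_e=4\hat y_e\in(0,1)$, so that $w_e\hat z_e=4\hat f_e$.

\medskip
\noindent{\bf (Step 2)} For $\theta\ge0$, let $E_k(\theta)$ be the set of live pairs of object $k$ with rate at least $\theta$. Let $E'_i(\theta)$ be the corresponding set for cache $i$. The sets of each kind form a laminar family of polynomial size. The incidence matrix of the union of two laminar families is totally unimodular~\cite[Ch.~41]{sch}. Hence the constraints $0\le z\le1$ and
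\[
\lfloor\hat z(E)\rfloor\le z(E)\le\lceil\hat z(E)\rceil\quad\text{for all these sets }E
\]
define an integral polytope, which contains $\hat z$. Let $z$ be an extreme point that minimizes $\sum_ec_ez_e$.

\medskip
\noindent{\bf (Step 3)} Store each open pair, with offer $4\hat f_e$. Store each live pair with $z_e=1$, with offer $w_e$.

\medskip
We check that this is a supply plan. The missed demand for $k$ is at most $R_k$. If the open pairs of $k$ have $\sum\hat f_e\ge R_k/4$, their offers suffice. Otherwise the live pairs of $k$ have $\sum\hat f_e\ge R_k/2$, and their offers total
\[
\int_0^{R_k}z(E_k(\theta))\,d\theta\ \ge\sum_{e\in E_k(0)}w_e\hat z_e-R_k\ \ge\ R_k.
\]
In the same way, the offers on the live pairs of cache $i$ total
\[
\int_0^{u_i}z(E'_i(\theta))\,d\theta\ \le\ 4\sum_{e\in E'_i(0)}\hat f_e+u_i.
\]
So cache $i$ offers at most $4\hat U_i+u_i\le5u_i$, and the server offers at most $4\hat U_0$. Apply Lemma~\ref{lem:flow} with hard limits $5u_i$ at the caches, $u_0=0$, $\alpha_0=1$ and free downloads. We obtain an integral routing within these limits whose server load is at most $4\hat U_0$.

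If cache $i$ has $q_i$ open pairs, it stores at most
\[
q_i+\lceil\hat z(E'_i(0))\rceil\le\Big\lceil4\sum_k\hat y_{ik}\Big\rceil\le4s_i
\]
objects. Each open pair at a cache costs $c_e\le4c_e\hat y_e$, and the live pairs cost $\sum_ec_ez_e\le\sum_ec_e\hat z_e=4\sum_ec_e\hat y_e$. Thus~\eqref{eq:place} is at most $4$ times the value of the relaxation.
\end{proof}

\end{document}
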